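# Binary ICA from Sign Patterns: The Exact Number of Segments Needed for Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper settles the generic identifiability problem for binary independent component analysis (ICA) with nonstationary Gaussian sources. In this model, $k$ sources are mixed into $n\ge k$ noisy signals, only the signs of the signals are observed, and the source distributions change across $m$ segments. Earlier work proved non-identifiability with few signals and gave empirical evidence for identifiability with more. For every $2\le k\le n$, we determine exactly how many segments are needed. Two are necessary and sufficient when $k\le n-2$, and three when $k=n-1$. When $k=n$, the model is generically identifiable if and only if $(n-3)(m-2)\ge5$. The proof reduces global uniqueness to the rank of a linear system, which we compute by hand at structured mixing matrices.

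## 1 Introduction

Independent component analysis is a basic model of unsupervised representation learning [1]. Its value rests on identifiability: the distribution of the data determines the latent sources up to order and scale. For linear mixtures of Gaussian sources, it is enough that the source variances change between two segments of the data [2], [3]. The same principle underlies identifiability results for nonlinear ICA and variational autoencoders [4], [5]. These arguments need continuous observations, from which the mixing can be inverted. Many data sets, such as test responses and presence–absence records, are binary.

Hyttinen, Barin-Pacela and Hyvärinen [6] introduced a binary version of nonstationary ICA, which is also a multi-group factor model for dichotomous variables [7]. They showed that binarization preserves the correlations of the underlying signals but erases their scales, separately in every segment. They proved non-identifiability with few observed variables. For more variables, they supported identifiability by a heuristic count and by experiments, and left its proof open. When $(n-k)^2>n+k$, the generic uniqueness of factor analysis [8] can recover the lost scales one segment at a time. That route is closed when $k$ is near $n$, and in particular in the standard ICA setting $k=n$. We answer the following question:

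*If only the signs of noisy linear mixtures are observed, how many segments are needed to determine the mixing matrix and the source distributions?*

Our contributions are the following:

- We give the exact number of segments for all $2\le k\le n$. The uniqueness is global: a generic parameter is distinguished from every other parameter of the model.
- We show that uniqueness follows from a local property of a slightly larger model, in which one noise variance may change between segments. We verify this property using sparse combinatorial designs.
- We prove that with fewer segments the mixing matrix is undetermined on an open set of parameters. This includes the borderline cases with as many equations as unknowns.

## 2 Background

Fix $2\le k\le n$ and a mixing matrix $A\in\mathbb R^{n\times k}$ with independent columns $\mathbf a_1,\dots,\mathbf a_k$. In segment $u\in\{1,\dots,m\}$, the sources are $z\sim\mathcal N(\mu_u,D_u)$, where $D_u=\operatorname{diag}(d_{u1},\dots,d_{uk})$ has positive diagonal. We observe $u$ and
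$$x=\mathbb 1(Az+\xi)\in\{0,1\}^n,$$
where $\xi\sim\mathcal N(0,I)$ is independent of $z$ and $\mathbb 1(\cdot)$ marks the positive entries. This is the model of [6], with a constant factor absorbed into $A$.

The vector $x$ is the activation pattern of a ReLU layer with Gaussian input. Its probability mass function (PMF) is therefore a Gaussian orthant probability [6], [9, Prop. 1]:
$$P_u(x=\zeta)=\int_{\{y\,:\,\mathbb 1(y)=\zeta\}}\mathcal N(y;\nu_u,\Sigma_u)\,dy,\qquad \nu_u=A\mu_u,\quad \Sigma_u=I+AD_uA^\top. \tag{1}$$

**Definition 1.** Let $\Theta$ be the set of parameters $\theta=(A,(D_u),(\mu_u))$. Two parameters are *equivalent* if they differ by permuting the sources and by rescalings $(\mathbf a_q,d_{uq},\mu_{uq})\mapsto(s_q\mathbf a_q,d_{uq}/s_q^2,\mu_{uq}/s_q)$ with $s_q\neq0$. A *rival* of $\theta$ is a non-equivalent parameter in $\Theta$ with the same PMF in every segment. The triple $(n,k,m)$ is *generically identifiable* if Lebesgue-almost every $\theta$ has no rival.

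The two mixing matrices determine the permutation and scales in an equivalence. Hence two parameters with $m+1$ segments are equivalent as soon as their restrictions to the first $m$ segments and to the last $m$ segments are. In particular, generic identifiability persists when segments are added.

Let $\pi$ send $(\Sigma_u,\nu_u)_u$ to the list of standardized means $\nu_{ui}/\sqrt{(\Sigma_u)_{ii}}$ and pairwise correlations. Write $F(\theta)\in\mathbb R^{mn(n+1)/2}$ for this list.

**Lemma 1** (see [6]). *Two parameters $\theta,\theta'$ have the same PMFs if and only if $F(\theta)=F(\theta')$. Equivalently, there are positive diagonal matrices $T_u$ with*
$$\Sigma'_u=T_u\Sigma_uT_u,\qquad \nu'_u=T_u\nu_u. \tag{2}$$

*Proof.* Positive diagonal maps preserve orthants, so (2) preserves (1). Conversely, the marginal of $x_i$ determines the $i$th standardized mean. Given these means, $P_u(x_i=x_j=1)$ is strictly increasing in the correlation, since its derivative is a bivariate normal density [10]. ∎

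Throughout, $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, $e_i$ is a coordinate vector, and $\langle\cdot\rangle$ denotes linear span. The product $\circ$, and powers and quotients of vectors, are entrywise.

*Example.* Some mixing matrices have rivals however many segments are observed. Let $k=n$, and suppose that $A\mathbf 1$ is a multiple of $\mathbf 1$ and $AA^\top=\alpha I+\beta J$ with $\alpha,\beta>0$. The matrix $A=I+J$ is an instance. If $d_{un}<d_{uq}$ for all $u$ and all $q<n$, then
$$\Sigma_u=(1+\alpha d_{un})I+\sum_{q<n}(d_{uq}-d_{un})\,\mathbf a_q\mathbf a_q^\top+\beta d_{un}\mathbf 1\mathbf 1^\top. \tag{3}$$
Dividing by $1+\alpha d_{un}$ gives a covariance of the form (1), with the invertible mixing matrix $(\mathbf a_1,\dots,\mathbf a_{n-1},\mathbf 1)$. An invertible mixing matrix can match any means, so we obtain a rival. Genericity therefore cannot be dropped from our results.

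We use standard facts about semialgebraic sets [11, Chs. 2 and 9]. Sets defined from them by first-order formulas, such as the set of parameters with a rival, are semialgebraic. Each is a finite union of connected semialgebraic analytic manifolds. A set of dimension $r$ is an analytic $r$-manifold near each of its points outside a subset of smaller dimension. A set with empty interior has a closure of measure zero.

We also use the following generic property when $n\ge3$:

**(G)** The off-diagonal parts of $\mathbf a_1\mathbf a_1^\top,\dots,\mathbf a_k\mathbf a_k^\top$ are linearly independent.

This holds for $\mathbf a_q=e_q+e_{q+1}$, with indices modulo $n$, and hence for almost every $A$.

## 3 Identifiability of Binary ICA

Our main result is the following classification.

**Proposition 1.** *Let $2\le k\le n$ and $m\ge1$. Then $(n,k,m)$ is generically identifiable if and only if one of the following holds:*

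1. *$k\le n-2$ and $m\ge2$;*
2. *$k=n-1$ and $m\ge3$;*
3. *$k=n$ and $(n-3)(m-2)\ge5$.*

*In every other case, all parameters in some nonempty open set have a rival whose mixing matrix differs from theirs by more than column order and scale.*

For square mixing matrices, the least sufficient number of segments is therefore:

| $n=k$ | 2, 3 | 4 | 5 | 6, 7 | $\ge8$ |
|---|---|---|---|---|---|
| Segments | no finite number | 7 | 5 | 4 | 3 |

Section 3.1 introduces a linear system, and Section 3.2 shows that its rank controls global uniqueness. Section 4 computes the rank and proves sufficiency. Section 5 proves necessity.

### 3.1 Linearized model

Modulo rescaling of the sources, the number of parameters is
$$r=k(n+2m-1).$$
Fix a coordinate $i$ and put $E=e_ie_i^\top$. Consider the linear system
$$\begin{aligned}
\tau_u\Sigma_u+\Sigma_u\tau_u+\delta_uE&=\dot AD_uA^\top+AD_u\dot A^\top+A\dot D_uA^\top,\\
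\tau_u\nu_u&=\dot A\mu_u+A\dot\mu_u,\qquad\qquad u=1,\dots,m.
\end{aligned} \tag{4}$$
The unknowns are a matrix $\dot A$, diagonal matrices $\tau_u$ and $\dot D_u$, vectors $\dot\mu_u$, and scalars $\delta_u$. The terms in $\tau_u$ are infinitesimal versions of (2), and they form the kernel of $D\pi$. The term $\delta_uE$ changes the noise variance of coordinate $i$ in segment $u$.

The system always has $k+1$ independent solutions. Rescaling the sources gives $k$ of them, with $\tau_u=0$ and $\delta_u=0$. The last is the *row solution*
$$\tau_u=E,\quad \delta_u=-2,\quad \dot A=EA,\quad \dot D_u=0,\quad\dot\mu_u=0. \tag{5}$$

**Definition 2.** A parameter is *rigid* if the solutions of (4) with $\delta=0$ form a space of dimension $k$. It is *strongly rigid at $i$* if the solutions of (4) form a space of dimension $k+1$.

Strong rigidity implies rigidity. On $\Theta$, rigidity says that $DF$ has its largest possible rank $r$.

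The coefficients of (4) are polynomial in $\theta$. Thus either property holds almost everywhere once it holds at one point with $\operatorname{rank}A=k$, even if some $d_{uq}$ are zero or negative there. In that case we call the triple $(n,k,m)$ rigid or strongly rigid. By permuting coordinates, the choice of $i$ is immaterial.

### 3.2 Global uniqueness

**Lemma 2.** *If $(n,k,m)$ is rigid, then almost every $\theta$ has the following properties.*

1. *The set $V=F(\Theta)$ is an $r$-manifold near $F(\theta)$. Its tangent space there equals $\operatorname{im}DF(\theta')$ for every $\theta'$ with $F(\theta')=F(\theta)$.*
2. *The rivals of $\theta$ form finitely many equivalence classes.*

*Proof.* The map $F$ is analytic and semialgebraic, and $\dim V=r$. Let $Z$ be the null set where $\operatorname{rank}DF<r$. Partitioning $Z$ into manifolds shows that $\dim F(Z)<r$. Let $V_0$ be a semialgebraic set of dimension less than $r$ containing $F(Z)$ and all points near which $V$ is not an $r$-manifold.

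By the constant rank theorem, $F^{-1}(V_0)\setminus Z$ has empty interior. Hence $F^{-1}(V_0)$ is null. For $\theta$ outside this set, $DF$ has rank $r$ along the whole fiber of $\theta$, which proves the first claim.

That fiber is a $k$-manifold with finitely many components. The rescaling orbits have dimension $k$, so they are open in the fiber. Each component therefore lies in one orbit. ∎

Comparing tangent spaces at two preimages of a generic point is an established technique in rigidity theory [12] and tensor decomposition [13]. Here it has a useful consequence: the row solution of a rival gives a *linear* constraint on the inverse squares of the unknown scales in (2).

**Proposition 2.** *Let $m\ge2$ and $n\ge 3$, with $m\ge3$ if $k=n$. If $(n,k,m)$ is strongly rigid, then it is generically identifiable.*

*Proof.* Take a generic $\theta$ that satisfies Lemma 2 and (G) and is strongly rigid at every $i$. Let $\theta'$ satisfy (2), with $T_u=\operatorname{diag}(t_{u1},\dots,t_{un})$.

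Let $\mathcal T(\theta)$ be the preimage of $\operatorname{im}DF(\theta)$ under the derivative of $\pi$ at $(\Sigma_u,\nu_u)_u$. A tuple $(\delta_uE,0)_u$ lies in $\mathcal T(\theta)$ exactly when (4) has a solution with this $\delta$.

The linear map $(X_u,y_u)_u\mapsto(T_uX_uT_u,T_uy_u)_u$ leaves $\pi$ unchanged. By Lemma 2, it carries $\mathcal T(\theta)$ onto $\mathcal T(\theta')$. The row solution at $\theta'$ gives $(E,0)_u\in\mathcal T(\theta')$. Therefore
$$(t_{ui}^{-2}E,\,0)_u\in\mathcal T(\theta).$$
By strong rigidity, $\delta_u$ is independent of $u$ in every solution of (4). So $t_{ui}$ is independent of $u$. This holds for every $i$, and hence all $T_u$ equal one matrix $T$.

Put $\tilde A=T^{-1}A'$ and $\Delta=I-T^{-2}$. Then (2) becomes
$$AD_uA^\top+\Delta=\tilde AD'_u\tilde A^\top. \tag{6}$$
We use the usual joint diagonalization argument. Suppose that $H_v=QH'_vQ^\top$ for $v=1,2$, where $H_v,H'_v$ are invertible and diagonal and $H_1H_2^{-1}$ has distinct diagonal entries. The columns of $Q$ are then eigenvectors of $H_1H_2^{-1}$, so $Q$ is a scaled permutation matrix.

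If $k<n$, subtract (6) for two segments. Generically $D_2-D_1$ is invertible, so $A$ and $\tilde A$ have the same column space. By (6), this space contains the columns of the diagonal matrix $\Delta$. Generically it contains no coordinate vector, so $\Delta=0$.

If $k=n$, apply joint diagonalization to $D_2-D_1$ and $D_3-D_1$ with $Q=A^{-1}\tilde A$. The columns of $\tilde A$ are then multiples of those of $A$. Thus $\Delta$ is a combination of the matrices $\mathbf a_q\mathbf a_q^\top$, and (G) gives $\Delta=0$.

In both cases $T=I$ and $A'=AQ$ with $D_u=QD'_uQ^\top$. Joint diagonalization of $D_1,D_2$ shows that $Q$ is a scaled permutation matrix. Finally, $A\mu_u=A'\mu'_u$ gives $\mu_u=Q\mu'_u$. So $\theta'$ is equivalent to $\theta$. ∎

Strong rigidity can require more segments than identifiability does. The next lemma removes this loss. It uses the familiar principle that additional generic experiments eliminate competing parameters [14].

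**Lemma 3.** *If $(n,k,m)$ is rigid and $(n,k,m')$ is generically identifiable for some $m'$, then $(n,k,m+1)$ is generically identifiable.*

*Proof.* We may assume $m'>m$. Suppose the conclusion fails. Write a parameter as $(\theta,\eta)$, where $\eta$ contains the source means and variances of the last segment. By the observation after Definition 1, we may relabel the segments so that a set of positive measure has rivals $(\theta',\eta')$ with $\theta'$ not equivalent to $\theta$.

By Fubini's theorem and the finiteness in Lemma 2, a set of $\theta$ of positive measure has the following property. One fixed rival $\theta'$ extends to a rival of $(\theta,\eta)$ for all $\eta$ in a set $H_\theta$ of positive measure.

The same $\theta'$ then extends to a rival of $(\theta,\eta_1,\dots,\eta_{m'-m})$ whenever all $\eta_j\in H_\theta$. By Fubini's theorem, this contradicts generic identifiability with $m'$ segments. ∎

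## 4 Establishing Rigidity

We study (4) when the sources are weak compared with the noise. Replace $D_u,\dot D_u$ by $tD_u,t\dot D_u$. For $t\ne0$, replace the unknowns $(\tau_u,\delta_u)$ by a diagonal matrix $\sigma_u$ and a scalar $c_u$, where
$$t\sigma_u=2\tau_u+\delta_uE,\qquad c_u=(\tau_u)_{ii}.$$
After the first equation of (4) is divided by $t$, all coefficients are polynomial in $t$. At $t=0$, with $C_u=AD_uA^\top$, the system is
$$\begin{aligned}
\sigma_u+c_u(EC_u+C_uE)&=\dot AD_uA^\top+AD_u\dot A^\top+A\dot D_uA^\top,\\
c_uE\nu_u&=\dot A\mu_u+A\dot\mu_u.
\end{aligned} \tag{7}$$
If $\delta=0$ is imposed, the substitution $\tau_u=t\sigma_u/2$ leads instead to (7) with $c=0$. The row solution corresponds to $c=\mathbf 1$ and $\sigma=0$.

The rank of a matrix cannot drop under a small perturbation. Hence the first of the following conditions implies rigidity for small $t\ne0$, and both together imply strong rigidity:

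**(i)** Every solution of (7) with $c=0$ is a rescaling of the sources.

**(ii)** In every solution of (7), the vector $c\in\mathbb R^m$ is constant.

We specify $A$ as the first $k$ columns of $B^{-1}$, for an invertible $n\times n$ matrix $B$. Put $Y=B\dot A$. Let $\mathbf d_q=(d_{uq})_u\in\mathbb R^m$ be the variance profile of source $q$, and set $\mathbf d_q=0$ for $q>k$. Let $\mathbf s_j=((\sigma_u)_{jj})_u\in\mathbb R^m$.

Multiply the first equation of (7) by $B$ on the left and $B^\top$ on the right. For $p\ne q$, and also for $p=q>k$, entry $(p,q)$ reads
$$\sum_jB_{pj}B_{qj}\,\mathbf s_j+c\circ\big(B_{pi}A_{iq}\mathbf d_q+B_{qi}A_{ip}\mathbf d_p\big)=Y_{pq}\mathbf d_q+Y_{qp}\mathbf d_p. \tag{8}$$
Terms containing a zero profile are omitted.

We choose the $k$ profiles generically, so that any $\min(m,k)$ of them are independent. To prove (i), it suffices to show that $c=0$ forces all $\mathbf s_j=0$. Indeed, (8) then gives $Y_{pq}=0$ for $p\ne q$, and (7) determines $\dot D_u$ and $\dot\mu_u$.

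Sparse matrices $B$ make this easy to check. If $c=0$ and the supports of rows $p$ and $q$ share only column $j$, then (8) gives $\mathbf s_j\in\langle\mathbf d_p,\mathbf d_q\rangle$. Below, $\Pi$ denotes the cyclic shift $e_j\mapsto e_{j+1}$.

**Proposition 3.** *The triple $(n,n,3)$ is rigid for $n\ge7$ and strongly rigid for $n\ge8$. The triple $(n,n,4)$ is rigid for $n\ge5$ and strongly rigid for $n\ge6$.*

*Proof.* Indices are taken modulo $n$. We first prove (i), so let $c=0$.

For $m=3$ and $n\ge7$, take any invertible $B$ whose column $j$ has support exactly $\{j,j+1,j+3\}$. The differences $\pm1,\pm2,\pm3$ are distinct modulo $n$, so two rows share at most one column. Hence
$$\mathbf s_j\in\langle\mathbf d_j,\mathbf d_{j+1}\rangle\cap\langle\mathbf d_j,\mathbf d_{j+3}\rangle\cap\langle\mathbf d_{j+1},\mathbf d_{j+3}\rangle=\{0\}.$$

For $m=4$ and $n\ge5$, take any invertible $B$ whose column $j$ has support exactly $\{j,j+1,j+2\}$. Rows $j$ and $j+2$ share only column $j$, so $\mathbf s_j=\alpha_j\mathbf d_j+\beta_j\mathbf d_{j+2}$. Rows $j+1$ and $j+2$ share exactly columns $j$ and $j+1$. Their equation places a combination of $\alpha_j\mathbf d_j$ and $\beta_{j+1}\mathbf d_{j+3}$, with nonzero coefficients, in $\langle\mathbf d_{j+1},\mathbf d_{j+2}\rangle$. These four profiles are independent, so $\alpha_j=\beta_{j+1}=0$ for every $j$.

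The matrices $B=3I-\Pi-\Pi^3$ and $B=3I-\Pi-\Pi^2$ have the respective supports. The Neumann series shows that they are invertible and that all entries of $A=B^{-1}$ are positive. We use these matrices for (ii).

Put $\ell=4$ if $m=3$ and $n\ge8$, and put $\ell=3$ if $m=4$ and $n\ge6$. Rows $p$ and $q=p+\ell$ then share no column. For $p\in\{i,i+1\}$ we have $B_{pi}\neq0=B_{qi}$, so (8) gives $c\circ\mathbf d_q\in\langle\mathbf d_p,\mathbf d_q\rangle$. For generic profiles it follows that
$$c\in\langle\mathbf 1,\mathbf d_i/\mathbf d_{i+\ell}\rangle\cap\langle\mathbf 1,\mathbf d_{i+1}/\mathbf d_{i+1+\ell}\rangle=\langle\mathbf 1\rangle.\qquad∎$$

For $n=7$, the first support pattern is the Fano plane, and every pair of rows is used to prove rigidity. For $n\ge8$, some pairs remain unused, and these supply the equations that give uniqueness.

**Proposition 4.** *Let $n\ge4$. The triple $(n,n-1,3)$ is strongly rigid, and so is $(n,k,2)$ for $2\le k\le n-2$.*

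*Proof.* We first prove (i), so let $c=0$.

For $k=n-1$, let the first $k$ rows of $B$ be $(2I_k-\Pi,\;0)$ and the last row be $\mathbf 1^\top$. This matrix is invertible. Take source indices modulo $k\ge3$. Rows $j$ and $j+1$ give $\mathbf s_j=\alpha_j\mathbf d_j+\beta_j\mathbf d_{j+1}$. Rows $n$ and $j$ give $2\mathbf s_j-\mathbf s_{j-1}\in\langle\mathbf d_j\rangle$, so $\beta_j=\alpha_{j-1}=0$. Thus $\mathbf s_1=\dots=\mathbf s_k=0$. Entry $(n,n)$ gives $\sum_j\mathbf s_j=0$, so $\mathbf s_n=0$ too.

For $k\le n-2$, let row $q$ of $B$ be $e_q^\top-e_{q+1}^\top$ for $q\le n-2$. Let the last two rows be $\mathbf 1^\top$ and $(1,2,\dots,n)$. A vector annihilated by the first $n-2$ rows has the form $(a,\dots,a,b)$, and the last two rows force $a=b=0$. So $B$ is invertible.

Pairing row $q\le n-2$ with each of the last two rows gives $\mathbf s_q,\mathbf s_{q+1}\in\langle\mathbf d_q\rangle$. Hence $\mathbf s_j\in\langle\mathbf d_{j-1}\rangle\cap\langle\mathbf d_j\rangle=\{0\}$ for $2\le j\le n-2$. The three entries formed from the last two rows give $\sum_jj^\ell\mathbf s_j=0$ for $\ell=0,1,2$. This Vandermonde system forces $\mathbf s_1=\mathbf s_{n-1}=\mathbf s_n=0$.

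For (ii), note that $\mathbf 1^\top A=0$ in both constructions. Give all segments the same mean $\mu\ne0$, and choose $i$ with $(A\mu)_i\ne0$. The second equation of (7) yields $c_u(A\mu)_i=\mathbf 1^\top\dot A\mu$, so $c$ is constant. ∎

*Proof of sufficiency in Proposition 1.* Propositions 2 and 4 give case 1, and case 2 for $n\ge4$. Appendix B shows that $(3,2,3)$ is strongly rigid, which completes case 2.

Propositions 2 and 3 give case 3 for $n\ge6$. Appendix A shows that $(4,4,6)$ is rigid, and that $(n,n,m')$ is strongly rigid for every $n\ge4$ and some $m'\ge3$. The triple $(5,5,4)$ is rigid by Proposition 3. Proposition 2 and Lemma 3 therefore give $(4,4,7)$ and $(5,5,5)$. All larger $m$ follow by adding segments. ∎

The result also gives a rate of estimation. In the identifiable cases, take a generic $\theta$ and $N$ independent samples from each segment. Any estimator $\hat\theta$ whose likelihood is at least that of $\theta$ has PMFs within $O_P(N^{-1/2})$ of the true ones, by Pinsker's inequality. The proof of Lemma 1 shows that $F$ depends smoothly on the PMFs.

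Generic identifiability forces generic fibers to have dimension $k$, so the triple is rigid. By Lemma 2, $F$ has a smooth local right inverse on $V$ through $\theta$. Generically no parameter near $\theta$ has a rival. Hence $\hat\theta-\theta=O_P(N^{-1/2})$ after reordering and rescaling the sources.

## 5 Too Few Segments

*Proof of necessity in Proposition 1.* If $m=1$, replace $(A,D_1)$ by $(AD_1^{1/2}O,I)$ for a generic orthogonal matrix $O$, and adjust the source mean. This gives the required rival. Assume from now on that $m\ge2$.

The number of coordinates of $F$, minus $r$, equals
$$\frac n2\big[(n-3)(m-2)-4\big]\quad\text{if }k=n,\qquad\qquad 3-n\quad\text{if }k=n-1,\ m=2. \tag{9}$$
In every remaining case, this number is negative or zero.

*Fewer equations than unknowns.* Suppose (9) is negative. Near a generic parameter, the fiber of $F$ is a manifold of dimension greater than $k$.

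Let $n\ge3$. At $D_u=0$, property (G) shows that (4) has no nonzero solution with $\dot A=0$ and $\delta=0$. The same therefore holds generically. So the projection of the fiber to the mixing matrix is an immersion. Its image has dimension greater than $k$, and cannot consist of permutations and rescalings of $A$.

Let $n=k=2$. For fixed generic $A$, the map $F$ is a submersion in the remaining parameters at $D_u=0$, and hence generically. By the implicit function theorem, every nearby mixing matrix fits the same PMFs.

*As many equations as unknowns.* The triple $(3,2,2)$ is treated in Appendix B. The other three triples are listed below, each with a circulant matrix $B$.

| $(n,k,m)$ | $B$ | $B^\top B$ |
|---|---|---|
| $(7,7,3)$ | $I+\Pi+\Pi^3$ | $2I+J$ |
| $(5,5,4)$ | $2I+\Pi+2\Pi^2$ | $5I+4J$ |
| $(4,4,6)$ | $J-I$ | $I+2J$ |

By the proof of Proposition 3 and by Appendix A, the mixing matrix $B^{-1}$ is rigid for some real values of the $d_{uq}$. The means play no role when $k=n$. Consequently $A=(I+sJ)B^{-1}$ is rigid for almost every choice of $s$ and the $d_{uq}$.

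This matrix is circulant, and $AA^\top=\alpha I+\beta(s)J$, where $\alpha>0$ and
$$\alpha+n\beta(s)=(1+ns)^2\big(\alpha+n\beta(0)\big).$$
The last factor is positive, so $\beta(s)>0$ for large $s$. We can therefore choose a rigid $\theta\in\Theta$ that satisfies the assumptions of the example in Section 2. Let $\theta'$ be its rival from (3).

Since (9) vanishes, $F$ is a submersion at $\theta$. Every parameter sufficiently close to $\theta'$ thus has the same PMFs as some parameter close to $\theta$. The last column of the former is nearly parallel to $\mathbf 1$, and no column of the latter is. This gives the required open set. ∎

## 6 Conclusion

We have determined when binary ICA with nonstationary Gaussian sources is generically identifiable, for every $2\le k\le n$ and every number of segments. Two segments suffice when there are at least two more signals than sources, just as with continuous observations. For square mixing with at least eight signals, binarization costs exactly one additional segment. The results assume that the number of sources is known. They do not provide a polynomial-time estimator, and they do not cover models with more sources than signals.

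## A Four and Five Sources

Let $k=n\ge4$, $B=J-I$ and $A=B^{-1}=J/(n-1)-I$. We use the mixing matrix $\operatorname{diag}(\psi)^{-1/2}A$ for a positive vector $\psi$. After rescaling coordinates, this amounts to using $A$ in (4) with $\Sigma_u=\operatorname{diag}(\psi)+AD_uA^\top$.

The second equation of (4) only determines $\dot\mu_u$. Multiply the first by $B$ on the left and $B^\top$ on the right. Its diagonal entries only determine $\dot D_u$.

For the other entries, consider one segment with $D_u=\operatorname{diag}(v)$, and view $\tau$ as a vector. Put
$$Y=(n-1)B\dot A,\qquad \sigma=2\psi\circ\tau+\delta e_i,\qquad M=(n-1)(J/2-I).$$
For $p\neq q$, entry $(p,q)$ of $(n-1)B\operatorname{diag}(\sigma)B^\top$ is $(M\sigma)_p+(M\sigma)_q$. The same entry of $(n-1)B\operatorname{diag}(\tau)A$ is $\mathbf 1^\top\tau-\tau_p-(n-1)\tau_q$. The off-diagonal equations are therefore
$$(\tau_p+Y_{pq})v_q+(\tau_q+Y_{qp})v_p=\Omega_p+\Omega_q,\qquad \Omega=M\sigma+\big(J\tau-(n-1)\tau\big)\circ v. \tag{10}$$
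The diagonal of $Y$ does not appear. It accounts for the source rescalings, and we set it to zero. Note also that $M^{-1}=(J/(n-2)-I)/(n-1)$.

Call a symmetric array $(X_{pq})_{p\ne q}$ *additive* if $X_{pq}=\omega_p+\omega_q$ for some vector $\omega$. On three or more indices, $X$ determines $\omega$ linearly.

**Lemma 4.** *(a) If an additive array on $n\ge4$ indices vanishes on all pairs not containing $q$, then its entries $X_{pq}$, $p\neq q$, are all equal.*

*(b) Let $v\in\mathbb R^4$ have distinct entries with mean $\bar v$. If $(\tau_pv_q+\tau_qv_p)$ is additive, then $\tau\in\langle\mathbf 1,(v-\bar v\mathbf 1)^2\rangle$.*

*Proof.* In (a), $\omega$ vanishes on the $n-1\ge3$ indices other than $q$.

In (b), the identity $X_{13}+X_{24}=X_{14}+X_{23}$ reads
$$(\tau_1-\tau_2)(v_3-v_4)+(\tau_3-\tau_4)(v_1-v_2)=0.$$
There is one such equation for each of the three pairings of the indices. The independent vectors $\mathbf 1$ and $(v-\bar v\mathbf 1)^2$ solve all three. The three coefficient vectors $f$ have nonzero entries and satisfy $f_1=-f_2$, $f_1=-f_3$ and $f_2=-f_3$, respectively. They cannot all be proportional, so the solution space has dimension two. ∎

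**Proposition 5.** *For $n=4$ and $\psi=\mathbf 1$, there are six real vectors $v$ that, used as segments, give a rigid parameter.*

*Proof.* Set $\delta=0$. Take $v=e_1,\dots,e_4$ as the first four segments.

For $v=e_1$, the pairs avoiding index 1 give $\Omega_2=\Omega_3=\Omega_4=0$. Thus $\tau=(-s,s,s,s)$ for some $s$, and $\Omega_1=17s$. The remaining pairs give $Y_{p1}=16s$. By symmetry, $Y_{pq}=\lambda_q$ for all $p\ne q$ and some $\lambda\in\mathbb R^4$. Moreover, $\tau$ vanishes in these four segments if $\lambda=0$.

Fix $w\in\mathbb R^4$ with distinct entries and mean zero, and let $W=\langle\mathbf 1,w^2\rangle$. Take $v=t(w+\gamma\mathbf 1)$ for $\gamma=0,1$ as the last two segments, with $t\ne0$. In these segments, (10) says
$$\tau_pv_q+\tau_qv_p=\omega_p+\omega_q,\qquad \omega=\Omega-\lambda\circ v.$$
By Lemma 4(b), $\tau\in W$. Also, $\omega$ is $t$ times a fixed linear function of $\tau$. With $\tilde\lambda=t\lambda$, we obtain
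$$2M\tau^{(\gamma)}+tL_\gamma\tau^{(\gamma)}=\tilde\lambda\circ(w+\gamma\mathbf 1),\qquad \tau^{(\gamma)}\in W,\quad\gamma=0,1,$$
for linear maps $L_\gamma$ that do not depend on $t$.

Consider this system in $(\tau^{(0)},\tau^{(1)},\tilde\lambda)$ at $t=0$. Since $MW=W$, both $\tilde\lambda$ and $\tilde\lambda\circ w$ lie in $W$. The vectors $\mathbf 1,w,w^2,w^3$ are independent, so $\tilde\lambda=0$, and then $\tau^{(0)}=\tau^{(1)}=0$. The system therefore has only the zero solution for small $t\ne0$ as well. ∎

**Proposition 6.** *For every $n\ge4$, the triple $(n,n,m')$ is strongly rigid for some $m'\ge3$.*

*Proof.* Take $i=4$ and let $\psi_1,\psi_2,\psi_3$ be distinct. Let $U$ be the set of $v$ for which (10) with $Y=0$ forces $(\tau,\delta)=0$. We show below that $U$ is nonempty. Let $K$ be the space of $Y$ for which (10) is solvable for every $v\in U$.

Since $K$ is an intersection of subspaces of a finite-dimensional space, finitely many vectors in $U$ already define it. Use these as segments, repeating some if needed to have at least three. The solution space of (10) is then isomorphic to $K$. It remains to show that $K$ is spanned by the row solution.

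Let $v$ have distinct entries, and consider the segment $tv$. Use the unknowns $\sigma'=\sigma/t$ and $c=\tau_4$, so that $\tau_j=t\sigma'_j/(2\psi_j)$ for $j\ne4$. After division by $t$, system (10) has coefficients polynomial in $(t,v)$. At $t=0$, it implies that
$$c\,G(v)+Y(v)\ \text{ is additive}. \tag{11}$$
Here $Y(v)_{pq}=Y_{pq}v_q+Y_{qp}v_p$, and $G(v)$ has entry $v_p$ at the pair $\{p,4\}$ and zeros elsewhere.

By Lemma 4(a), $G(v)$ is not additive. So for $Y=0$, the system at $t=0$ forces $c=0$ and then $M\sigma'=0$. Thus $tv\in U$ for small $t\ne0$. For $Y\in K$, Cramer's rule shows that the solution $(\sigma',c)$ is analytic in $(t,v)$ near $t=0$.

Modulo additive arrays, the linear map $G$ has rank at least $n-2\ge2$. Hence (11) gives identities $c(0,v)g_j(v)=y_j(v)$ for $j=1,2$, where $g_j,y_j$ are linear forms and $g_1,g_2$ are independent. Then $g_1y_2=g_2y_1$, so $g_1$ divides $y_1$, and $c(0,v)$ is constant.

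Subtract a multiple of the row solution to make this constant zero. Now $Y(v)$ is additive for all $v$. Lemma 4(a), applied at $v=e_q$, gives $Y_{pq}=\lambda_q$ for $p\ne q$.

We now have $\tau=t\tau'$ with $\tau'$ analytic at $t=0$. For $t\ne0$, equation (10) shows that $(\tau'_pv_q+\tau'_qv_p)$ is additive, and this persists at $t=0$. The system at $t=0$ also gives $M\sigma'=\lambda\circ v$. So for $j\le3$, the value of $\tau'_j$ at $t=0$ is the linear form
$$\ell_j(v)=\frac{\big(M^{-1}(\lambda\circ v)\big)_j}{2\psi_j}.$$
Lemma 4(b), applied to the first four indices, yields the polynomial identity
$$(\ell_1-\ell_3)(v_2-v_3)(v_2+v_3-v_1-v_4)=(\ell_2-\ell_3)(v_1-v_3)(v_1+v_3-v_2-v_4).$$
The two explicit quadratic factors are coprime, and the $\ell_j$ are linear. Hence $\ell_1=\ell_2=\ell_3$.

Evaluate this at $v=e_q$. Two of the first three entries of $M^{-1}e_q$ are equal and nonzero, while $\psi_1,\psi_2,\psi_3$ are distinct. Thus $\lambda_q=0$ for every $q$. ∎

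## B Three Signals and Two Sources

**Proposition 7.** *The triple $(3,2,3)$ is strongly rigid.*

*Proof.* We verify (i) and (ii) of Section 4. Take $\mathbf a_1=(1,1,1)^\top$, $\mathbf a_2=(1,-1,0)^\top$, $i=1$, $\mu_1=\mu_2=e_1$ and $\mu_3=e_2$.

The functional $f(X)=X_{13}-X_{23}$ annihilates diagonal matrices and both $\mathbf a_q\mathbf a_q^\top$. Put $f_q=f(\dot{\mathbf a}_q\mathbf a_q^\top+\mathbf a_q\dot{\mathbf a}_q^\top)$. The vector $w=(1,1,-2)^\top$ is orthogonal to both columns of $A$. Applying $f$ and $w^\top$ to (7) gives
$$c=f_1\mathbf 1+f_2\,\mathbf d_2/\mathbf d_1,\qquad c_1=c_2=w^\top\dot{\mathbf a}_1,\qquad c_3=w^\top\dot{\mathbf a}_2.$$
Generically $\mathbf d_2/\mathbf d_1$ has distinct entries. So $f_2=0$ and $c$ is constant, which is (ii).

If $c=0$, then $f_1=f_2=0$ and both $\dot{\mathbf a}_q$ lie in the column space of $A$. Since $f(\mathbf a_1\mathbf a_2^\top+\mathbf a_2\mathbf a_1^\top)=2$, each $\dot{\mathbf a}_q$ is a multiple of $\mathbf a_q$. This $A$ satisfies (G), so $\sigma_u=0$, and (i) follows. ∎

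**Proposition 8.** *For $(3,2,2)$, every parameter in some nonempty open set has a rival whose mixing matrix has a different column space.*

*Proof.* Let $R$ be a $3\times3$ correlation matrix with negative off-diagonal entries, and let $h\ne0$ be a vector of standardized means. Suppose $y\perp h$, and that $y$ and $Ry$ have positive entries. Put
$$S=\operatorname{diag}\big(y/(Ry)\big)^{1/2},\qquad b=S^{-1}y,\qquad\text{so that}\quad b^2=y\circ Ry.$$
The matrix $\operatorname{diag}(y)(R-S^{-2})\operatorname{diag}(y)$ has zero row sums and negative off-diagonal entries. It is the Laplacian of a weighted triangle, so it is positive semidefinite of rank two. Hence $SRS-I$ is positive semidefinite with range $b^\perp$. Also $Sh\in b^\perp$.

As the direction of $y$ varies in $h^\perp$, the direction of $b$ traces a curve $\Gamma(R,h)$. Two positive definite forms on a plane can be diagonalized simultaneously. Thus each common point $b$ of $\Gamma(R_1,h_1)$ and $\Gamma(R_2,h_2)$ gives a parameter with correlations $R_u$, standardized means $h_u$, and column space $b^\perp$.

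It suffices to find two such curves that cross transversally twice. Both crossings then persist on an open set of values of $F$, and the preimage of this set is nonempty and open.

For $0<\kappa<1$ and $a$ near 1, take
$$R=\frac{I-\kappa J/3}{1-\kappa/3},\qquad h=(3-2a,\;3-2a,\;-2a)^\top,\qquad y=(a+s,\;a-s,\;3-2a)^\top,$$
with $s$ near 0. Then $b^2$ is proportional to $y\circ(y-\kappa\mathbf 1)$. In the coordinates $X=(b_1^2-b_2^2)/(2b_3^2)$ and $Z=(b_1^2+b_2^2)/(2b_3^2)$, the curve is the parabola
$$Z=\frac{a(a-\kappa)}g+\frac{g}{(2a-\kappa)^2}X^2,\qquad g=(3-2a)(3-2a-\kappa).$$
At $a=1$, its vertex has height 1. Its leading coefficient is then $(1-\kappa)/(2-\kappa)^2$, which is strictly decreasing in $\kappa$. The height of the vertex is strictly increasing in $a$ near 1.

Choose $\kappa_1<\kappa_2$, $a_1=1$, and $a_2$ slightly greater than 1. The second parabola is flatter than the first and has a slightly higher vertex. The two therefore cross transversally at two points near $X=0$. ∎
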